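\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Th}{\mathsf T}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}
\title[Function computation via sampling with side information]
{Interactive Function Computation via Almost-Linear-Time Sampling with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gulcu and Barg showed that polar codes attain the rate regions of interactive function computation. At block
length $N$ their scheme typically loses $\Omega(\sqrt N)$ bits in a round, however little information the round
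carries. The protocol of Braverman and Rao has no such loss, but it takes exponential time. We remove the loss
with an efficient scheme. Suppose that two terminals share randomness and hold product distributions $P$ and $Q$
on strings of length $N$ over a fixed alphabet. For fixed $\eps>0$ and inverse-polynomial error, they can agree on
a sample from $P$ with expected communication $(1+\eps)D(P\|Q)+\polylog N$, using $N^{1+o(1)}$ operations on real
numbers. If the divergence is replaced by a known upper bound, one fixed-length message suffices. It follows that
a given protocol over fixed alphabets, with $t\le N^{O(1)}$ rounds and information cost $I$, can be run on $N$
i.i.d.\ inputs in $t$ rounds, with communication $(1+\eps)NI+t\polylog N$ and $N^{1+o(1)}$ operations per round.
The scheme also applies to collocated networks.
\end{abstract}
\maketitle

\section{Introduction}
Terminals that observe correlated sources can often compute a function of their observations with far less
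communication than it takes to exchange the sources \cite{OR}. Ma and Ishwar \cite{MI11} found the achievable
rates for two terminals and any number $t$ of rounds, and Ma, Ishwar, and Gupta \cite{MIG} did the same for
collocated networks. The least sum-rate may be attained only in the limit of infinitely many rounds, each of which
carries a vanishing amount of information. This happens already for the AND of two bits \cite{MI13,BGPW}.

These coding theorems rest on one primitive. In each round the sender knows a product distribution $P$ for the
next sequence of $N$ auxiliary symbols, and the receiver knows a product distribution $Q$, which is its prediction
of that sequence. Neither knows the distribution held by the other. They have to agree on a sample from $P$ while
communicating about $D(P\|Q)$.

There are two main ways of doing this. Braverman and Rao \cite{BR} achieve expected communication
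$D+O(\sqrt D+1+\ln(1/\delta))$ at error $\delta$, where $D=D(P\|Q)$. Their bound does not depend on $N$, but
their protocol searches through exponentially many strings. The Poisson matching lemma \cite{LA} and related
sampling schemes \cite{PK} also use exponentially many candidates. Gulcu and Barg \cite{GB} implement the
primitive with polar codes \cite{Ari} in time $O(N\log N)$. The price is an additive loss of order at least
$\sqrt N$, which remains even when $D$ is much smaller than $\sqrt N$ (see Sect.~\ref{sect:example}). Large
kernels bring the loss of polar coding down to $N^{1/2+\alpha}$ for any $\alpha>0$ \cite{GRY,Wang}, but not below
$\sqrt N$. The loss is harmless when $t$ is fixed. If a constant amount of information per sample is spread over
$t$ such rounds, however, polar codes need block length at least of order $t^2$, whereas order $t$ suffices with
unlimited computation.

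We show that a block length nearly linear in $t$ is also enough for an efficient scheme. Our main result,
Theorem~\ref{thm:main}, implements the primitive for all pairs of product distributions. For fixed $\eps$, a fixed
alphabet, and inverse-polynomial error, it uses communication $(1+\eps)D+\polylog N$ and $N^{1+o(1)}$ operations
on real numbers. As in \cite{BR,GB}, the terminals share randomness. We know of no earlier polynomial-time scheme
with such a bound. Fast channel simulation schemes \cite{HPH,SBPW} treat the easier case in which the sender knows
$Q$. Gao, Yao, and Zhou \cite{GYZ} compress general protocols to within a logarithmic factor of their information
cost, with unrestricted computation. Our encoder uses only $P$ and a bound on the divergence, so there is no code
construction step, and one message serves receivers with different side information.

The difficulty is that a block with a small divergence may still be very long, so that its likely strings cannot
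be listed. We let each terminal build a short weighted list of strings on a binary tree. At a node, the terminal
takes the product of the lists of the two children and thins it out at random. The thinning is unbiased, so the
sender obtains an exact sample. It is also very smooth, and this is the main technical point: the sender's string
appears in the receiver's list, with nearly the right weight, except with a probability governed by the divergence
of the block (Lemma~\ref{l:tree}). A short hash then identifies the string, and Reed--Solomon codes repair the
rare failures.

Several ingredients come from earlier work. The final race and hash follow \cite{BR,LA}, and random splitting into
blocks of small divergence is used in \cite{HPH}. Merging weighted samples on a tree is the idea of
divide-and-conquer sequential Monte Carlo \cite{Lin}, and our threshold is chosen as in priority sampling
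\cite{DLT}. The advantage of a smooth window over a sharp one goes back to \cite{Raz,KORW}. Correcting hashes
level by level is due to \cite{IMS}. We make bits nearly fair by noisy repetition as in \cite{BBCR}, and we
stagger them as in \cite{HU}.

The results are stated in Sect.~\ref{sect:problem}. The lists are constructed in Sect.~\ref{sect:lists}, and the
two main estimates for them are proved in the appendices. Sect.~\ref{sect:scheme} treats two terminals, and
Sect.~\ref{sect:networks} treats networks.

\section{Problem statement}\label{sect:problem}
All logarithms are natural unless a base is shown. A message from a set $\cM$ has length $\ln|\cM|$. The terminals
have random access to a shared table of independent random variables; the remark in Sect.~\ref{sect:unknown} shows
that a short table is enough. Running time counts arithmetic operations, comparisons, exponentials, and logarithms
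of real numbers at unit cost, as in the usual count for successive cancellation decoding. All implied constants
are absolute.

Throughout, $N\ge2$, $\cU$ is a finite alphabet with $|\cU|\ge2$, $0<\eps\le1/4$, and $0<\delta\le1/2$. We write
\begin{equation}\label{eq:L}
L=\eps^{-1}\ln\frac{N|\cU|}{\delta},\qquad
\Phi=\exp\big\{(\eps^{-1}\ln L)^{c}\sqrt{\ln N}\big\},
\end{equation}
where $c$ is a sufficiently large absolute constant. Note that $L>8$. If $\eps$ and $\cU$ are fixed and
$\delta\ge N^{-O(1)}$, then $L$ is logarithmic in $N$ and $\Phi=N^{o(1)}$.

\subsection{Sampling with side information}
\begin{defn}
In a sampling scheme, Terminal A is given $P=P_1\times\dots\times P_N$ and Terminal B is given
$Q=Q_1\times\dots\times Q_N$, where the factors are distributions on $\cU$. After communicating, they output
strings $U_A,U_B\in\cU^N$. For all $P$ and $Q$, the string $U_A$ must have distribution exactly $P$. The error
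probability is $\Pr(U_B\ne U_A)$.
\end{defn}

\begin{theorem}\label{thm:main}
The following sampling schemes exist. In both, each terminal performs at most $N|\cU|\Phi$ operations.

{\rm(a)} For every $\Delta\ge0$, a scheme with a single message, sent by A, of fixed length at most
$$(1+\eps)\Delta+L^c.$$
Its error probability is at most $\delta$ whenever $D(P\|Q)\le\Delta$. More generally, its average error
probability is at most $\delta$ if the pairs $(P_j,Q_j)$ are random, independent of each other and of the
randomness of the scheme, and $\sum_j\E D(P_j\|Q_j)\le\Delta$.

{\rm(b)} A scheme with at most $L^c$ messages which, for every $P$ and $Q$, has error probability at most $\delta$
and expected total length at most $(1+\eps)D(P\|Q)+L^c$.
\end{theorem}

\subsection{Two-terminal network}
Terminals A and B observe $X^{1:N}$ and $Y^{1:N}$, where the pairs $(X(j),Y(j))$ are independent copies of a pair
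$(X,Y)$ with finite range. They wish to compute $f_A(X(j),Y(j))$ and $f_B(X(j),Y(j))$, respectively, for every
$j$. A $t$-round code consists of alternating messages from sets $\cM_1,\dots,\cM_t$, the first of which is sent
by A.

\begin{defn}
Random variables $U^1,\dots,U^t$ with values in $\cU$ form a protocol for $(f_A,f_B)$ if
$U^i\to(X,U^{1:i-1})\to Y$ is a Markov chain for odd $i$, $U^i\to(Y,U^{1:i-1})\to X$ is a Markov chain for even
$i$, and
\begin{equation}\label{eq:dec}
H(f_A(X,Y)|X,U^{1:t})=H(f_B(X,Y)|Y,U^{1:t})=0.
\end{equation}
Put $I_i=I(X;U^i|Y,U^{1:i-1})$ for odd $i$ and $I_i=I(Y;U^i|X,U^{1:i-1})$ for even $i$. The information cost of
the protocol is $I=\sum_iI_i$.
\end{defn}

By \cite{MI11}, rates $R_1,\dots,R_t$ are achievable as $N\to\infty$ if and only if $R_i\ge I_i$ for all $i$, for
some protocol over a finite alphabet. As in \cite{GB}, we take the protocol as given.

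\begin{theorem}\label{thm:two}
Let $U^{1:t}$ be a protocol for $(f_A,f_B)$, and define $L$ and $\Phi$ by \eqref{eq:L} with $\delta/t$ in place of
$\delta$. There is a $t$-round code with shared randomness such that
$$\ln|\cM_i|\le(1+\eps)NI_i+L^c,\qquad i=1,\dots,t,$$
and with probability at least $1-\delta$ both terminals compute all $N$ values of their functions correctly. In
round $i$ each terminal evaluates, for each sample, the conditional distribution of $U^i$ given its observation
and $U^{1:i-1}$, and then performs at most $N|\cU|\Phi$ operations.
\end{theorem}

The term $L^c$ does not depend on the sources or on the transition probabilities of the protocol. The total length
is at most $(1+2\eps)NI$ as soon as $NI\ge tL^c/\eps$. This condition is optimal up to the factor $O(L^c/\eps)$
for codes with $t$ nonempty messages, since each such message costs at least one bit.

\subsection{Multiterminal collocated networks}
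Now $m$ terminals observe independent copies of $(X^1,\dots,X^m)$, one component each, and a silent sink observes
the corresponding copies of $X^0$. The joint distribution of $X^{0:m}$ is arbitrary, with finite range. In round
$i$ a prescribed terminal $s(i)\in\{1,\dots,m\}$ broadcasts a message. A protocol for a function $f$ is a sequence
$U^{1:t}$ with values in $\cU$ such that $U^i\to(X^{s(i)},U^{1:i-1})\to X^{0:m}$ for all $i$, and
$H(f(X^{1:m})|X^0,U^{1:t})=0$.

\begin{theorem}\label{thm:net}
Let $U^{1:t}$ be a protocol for $f$, and define $L$ and $\Phi$ with $\delta/(mt)$ in place of $\delta$. There is a
$t$-message code with shared randomness such that
$$\ln|\cM_i|\le(1+\eps)N\max_{l\ne s(i)}I(X^{s(i)};U^i|X^l,U^{1:i-1})+L^c,$$
and with probability at least $1-\delta$ the sink computes all $N$ values of $f$ correctly. The work of each
terminal and of the sink is as in Theorem~\ref{thm:two}.
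\end{theorem}

\section{Preliminaries}
\subsection{Poisson races}\label{sect:race}
Let $\nu$ be a distribution on a finite set $\Omega$. Attach to every $u\in\Omega$ an independent unit-rate
Poisson process $\xi_{u,1}<\xi_{u,2}<\cdots$. Arrange the numbers $\xi_{u,l}/\nu(u)$, $\nu(u)>0$, in increasing
order as $\Gamma_1<\Gamma_2<\cdots$, and let $V_i$ be the element $u$ that produced $\Gamma_i$. By superposition,
$(\Gamma_i)$ is a unit-rate Poisson process, and the $V_i$ are i.i.d.\ with law $\nu$ and independent of
$(\Gamma_i)$. For every $M$, the ratios $\Gamma_i/\Gamma_{M+1}$, $i\le M$, are distributed as the order statistics
of $M$ independent uniform variables on $[0,1]$.

\subsection{Inequalities}
If $Z$ is a sum of independent variables with values in $[0,1]$ and $\E Z\le\mu$, then the Chernoff bounds give,
for $a>0$,
\begin{equation}\label{eq:chernoff}
\begin{gathered}
\Pr(Z>(1+\eps)\mu)\le e^{-\eps^2\mu/3},\qquad \Pr(Z\ge a)\le(e\mu/a)^a,\\
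\Pr(Z<\tfrac12\E Z)\le e^{-\E Z/8}.
\end{gathered}
\end{equation}
For martingale differences $Z_i$ and $r\ge2$, Rio's inequality \cite{Rio} states that
\begin{equation}\label{eq:rio}
\Big\|\sum_iZ_i\Big\|_r^2\le(r-1)\sum_i\|Z_i\|_r^2,\qquad\text{where }\|Z\|_r=(\E|Z|^r)^{1/r}.
\end{equation}
Write $D(p\|q)$ for the divergence between $\Ber(p)$ and $\Ber(q)$. Its second derivative in $p$ is $1/(p(1-p))$,
so
\begin{equation}\label{eq:kl}
2(p-q)^2\le D(p\|q)\le\frac{2(p-q)^2}{1-4\eps^2}\qquad\text{for }p,q\in[\tfrac12-\eps,\tfrac12+\eps].
\end{equation}
In particular, $2(p-q)^2\le D(p\|q)<1$ for $p,q\in[1/4,3/4]$.

\subsection{Reed--Solomon codes}
Let $z\in\F^\ell$, where $\F$ is a finite field with $|\F|\ge\ell+2a$. The $2a$ parity symbols of a systematic
Reed--Solomon code allow one to recover $z$ from any vector that differs from it in at most $a$ places. Encoding
and decoding take time $(\ell+2a)(\ln|\F|)^{O(1)}$; see, e.g., \cite{Gao}.

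\section{Weighted lists}\label{sect:lists}
Fix integers $n,k\ge1$. They will bound the height of a tree and the scale of the divergence of a block. Put
\begin{equation}\label{eq:par}
r=8k,\qquad W=10^5k^{5/2}\sqrt n,\qquad M=\lceil e^{5W}\rceil+1,\qquad\eta=50r/W.
\end{equation}

\subsection{Thinning a distribution}
Let $\phi(y)=\max\{4y(1-y),0\}$. Define $g(x)=0$ for $x\le0$, and
\begin{equation}\label{eq:g}
g(x)=e^x\phi(x/W)^r+W^{-r}(1-e^{-x})^r\qquad\text{for }x>0.
\end{equation}
The first term is $e^x$ times a wide smooth window. The second only serves to make $g$ positive on $(0,\infty)$.
The function $g$ has a bounded continuous derivative.

Given $\nu$, run the race of Sect.~\ref{sect:race}, and for $i\le M$ put
$$x_i=\ln\frac{\Gamma_{M+1}}{\Gamma_i},\qquad\rho_i=\frac{g(x_i)}{g(x_1)+\dots+g(x_M)}.$$
The \emph{thinning} of $\nu$ is the random distribution
$$\Th\nu(u)=\sum_{i\le M:\,V_i=u}\rho_i.$$
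Its support has at most $M$ elements. The weights $\rho_i$ sum to one and are independent of the $V_i$, so
\begin{equation}\label{eq:unbiased}
\E\,\Th\nu(u)=\nu(u).
\end{equation}
The next lemma says that if the Poisson processes are held fixed and $\nu$ moves, then $\Th\nu$ moves at almost
the same relative speed.

\begin{lemma}\label{l:thin}
Let the distributions $\nu^s$ have a common support and be differentiable in $s$ near $s_0$. Then almost surely
$\Th\nu^s$ has these two properties near $s_0$. Draw $U$ from $\Th\nu^{s_0}$, and put
$$\sigma(u)=\partial_s\ln\nu^s(u)\big|_{s=s_0},\qquad
\zeta=\partial_s\ln\frac{\Th\nu^s(U)}{\nu^s(U)}\Big|_{s=s_0}.$$
Then $\E[\zeta|U]=0$ and $\|\zeta\|_r\le\eta\|\sigma(U)\|_r$.
\end{lemma}
We prove this in Appendix~\ref{app:thin}.

\subsection{Lists on a tree}
Consider a complete binary tree of height at most $n$ with root $o$. Identify a node $v$ with the set of leaves
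below it, and write $u_v$ for the restriction of a binary string $u$ to $v$. Each internal node $v$ has its own
independent family $\omega_v$ of Poisson processes, indexed by $\{0,1\}^v$.

Given numbers $p_j\in[1/4,3/4]$ at the leaves, define $w^p_j=\Ber(p_j)$. For a node $v$ with children $v',v''$
define
$$\nu_v^p=w^p_{v'}\times w^p_{v''},\qquad w_v^p=\Th\nu^p_v,$$
where the thinning uses $\omega_v$. We call the support of $w_v^p$ the \emph{list} at $v$. Computing $w_v^p$ from
its children takes $M^{O(1)}|v|$ operations, because $\nu^p_v$ has at most $M^2$ atoms and only the first $M+1$
points of each process matter. Put $P_v=\prod_{j\in v}\Ber(p_j)$.

\begin{lemma}\label{l:exact}
Draw $U$ from $w_o^p$. The joint law of $U$ and the $\omega_v$ can also be generated as follows. First draw $U$
from $P_o$. Then, going from the leaves up, draw each $\omega_v$ with density $w^p_v(U_v)/\nu^p_v(U_v)$ relative
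to its original law. In particular, $U$ has law $P_o$. For disjoint nodes $v$, the pairs
$(U_v,(\omega_z)_{z\subseteq v})$ are independent, and each is distributed as if $v$ were the root.
\end{lemma}
\begin{proof}
The joint density of $U$ and the $\omega_v$ is $w^p_o(u)$. With the convention $0/0=0$, it telescopes as
$$w_o^p(u)=P_o(u)\prod_{v\text{ internal}}\frac{w_v^p(u_v)}{\nu_v^p(u_v)}.$$
The factor at $v$ depends only on $u_v$ and on the $\omega_z$ with $z\subseteq v$. By \eqref{eq:unbiased}, it
integrates to one over $\omega_v$ whenever $\nu^p_v(u_v)>0$.
\end{proof}

Let $q_j\in[1/4,3/4]$ be a second set of numbers. Define $w_v^q$ using the same $\omega_v$, and put
$Q_v=\prod_{j\in v}\Ber(q_j)$. The \emph{load} of $v$ is $d_v=D(P_v\|Q_v)$.

\begin{lemma}\label{l:tree}
Draw $U$ from $w_o^p$. For every node $v$ with $d_v\le2k$,
$$\Pr\left(\frac{w_v^q(U_v)}{Q_v(U_v)}<\frac12\cdot\frac{w_v^p(U_v)}{P_v(U_v)}\right)\le e^{-k}\,\frac{d_v}{2k}.$$
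\end{lemma}
We prove this in Appendix~\ref{app:tree}. Since $w_v^p(U_v)>0$, the lemma also bounds the probability that $U_v$
is missing from the list of $w^q_v$. The factor $d_v$ lets us sum the bound over a whole level of the tree.

\section{The coding scheme and its analysis}\label{sect:scheme}
We first handle one vector of bits whose probabilities are bounded away from $0$ and $1$. We then reduce the
general sampling problem to this case and apply the result in every round of the protocol.

\subsection{One stage of communication}
\begin{proposition}\label{prop:stage}
Let $\cU=\{0,1\}$ and $\Delta\ge0$. For inputs $P_j=\Ber(p_j)$ and $Q_j=\Ber(q_j)$ with $p_j,q_j\in[1/4,3/4]$,
there is a sampling scheme with one message, sent by A, of fixed length at most $(1+5\eps)\Delta+L^{O(1)}$. It
takes at most $N\Phi$ operations, and its error probability is at most $\delta$ whenever $D(P\|Q)\le\Delta$.
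\end{proposition}

\begin{proof}
By \eqref{eq:kl} we may assume that $\Delta\le N$. Let $C$ be a large absolute constant, and put
\begin{gather*}
n=\lceil\log_2N\rceil,\qquad k=\lceil C\eps^{-2}\ln L\rceil,\qquad\gamma=e^{-\eps^2k/15}\le L^{-C/15},\\
J=\lceil\Delta/k\rceil+\lceil L\rceil,\qquad a=\lceil\max\{L,40\gamma J\}\rceil\le J.
\end{gather*}
By \eqref{eq:chernoff}, we have the following fact.
\begin{quote}
$(*)$ If the probabilities of some independent events sum to at most $5\gamma J$, then the probability that $a$ or
more of them occur is at most $(5e/40)^a\le e^{-L}$.
\end{quote}
Let $\F$ be the smallest binary field with at least $9(N+J)Me^L$ elements.

\medskip\noindent\emph{Encoding.}
The shared randomness assigns each coordinate, independently and uniformly, to one of $J$ groups. Each group is
padded to a power of two with dummy coordinates having $p_j=q_j=1/2$, and becomes the set of leaves of its own
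tree. The resulting forest has at most $2N+J$ leaves and at most $4(N+J)$ nodes. Terminal A computes all $w_v^p$,
and Terminal B computes all $w_v^q$.

The shared randomness also provides the following independent objects:
\begin{itemize}
\item for each root $o$ and each $u\in\{0,1\}^o$, a standard exponential variable $E_u$ and a uniform \emph{tag}
from a set of size $\lceil e^{(1+3\eps)k}\rceil$;
\item for each node $v$ and each $u\in\{0,1\}^v$, a uniform \emph{label} in $\F$.
\end{itemize}
At each root, A selects the string $U_o$ that minimizes $E_u/w_o^p(u)$. This is a draw from $w_o^p$, so by
Lemma~\ref{l:exact} the selected strings, without the dummy coordinates, form an exact sample from $P$.

The message contains the tags of the $J$ selected strings. For each depth $h=0,\dots,n$, it also contains $8a$
Reed--Solomon parity symbols for the vector of labels of the strings $U_v$, where $v$ runs over all nodes of depth
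$h$ in the forest. These symbols correct $4a$ errors.

\medskip\noindent\emph{Decoding.}
Put $\theta=2ke^{(1+2\eps)k}$. At each root, B makes a \emph{first guess}: a string that has the received tag and
satisfies $E_u\le\theta w_o^q(u)$, or any string of its list if there is none. It computes the labels of its first
guesses and corrects them using the parity symbols for depth $0$.

Then B proceeds by increasing depth. Suppose it has the labels at depth $h$. For each node at that depth whose
string is not yet determined, it searches its list for a string with the given label. If it finds one, the strings
of that node and of all its descendants are determined. It then computes the labels of the determined strings at
depth $h+1$, puts zeros in the other positions, and corrects the resulting vector.

\medskip\noindent\emph{Heavy nodes.}
Assume that $D(P\|Q)\le\Delta$. Call a node \emph{heavy} if $d_v>(1+\eps)k$, and \emph{light} otherwise. The total
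load of a fixed set of $a$ groups is a sum of independent terms in $[0,1]$ with mean at most $a\Delta/J\le ak$.
Hence the probability that some set of $a$ groups has load above $(1+\eps)ak$ is at most
$$\binom Ja e^{-\eps^2ak/3}\le(eJ\gamma/a)^a\le e^{-L}.$$
Fix a partition for which no such set exists. Then there are fewer than $a$ heavy nodes at each depth, because any
$a$ nodes of the same depth are disjoint and lie in at most $a$ groups.

\medskip\noindent\emph{Lost nodes.}
Call $v$ \emph{lost} if $w_v^q(U_v)=0$. Leaves are never lost. At a fixed depth, the nodes are lost independently,
by Lemma~\ref{l:exact}. By Lemma~\ref{l:tree}, the probabilities for the light nodes sum to at most
$e^{-k}\Delta/(2k)\le\gamma J$. By $(*)$, except with probability $(n+1)e^{-L}$, every depth has fewer than $2a$
lost nodes, heavy ones included.

\medskip\noindent\emph{First guesses.}
Let $o$ be a light root. The first guess at $o$ is correct unless one of four events occurs.
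\begin{enumerate}
\item The minimum of $E_u/w_o^p(u)$ exceeds $k$. The minimum is standard exponential, so this has probability
$e^{-k}$.
\item The event of Lemma~\ref{l:tree} occurs at $o$. This has probability at most $e^{-k}$.
\item $\ln(P_o(U_o)/Q_o(U_o))>(1+2\eps)k$. The left side is a sum of independent terms with total mean
$d_o\le(1+\eps)k$. The two values of the $j$th term differ by at most $\frac{16}3|p_j-q_j|$, and
$\sum_{j\in o}(p_j-q_j)^2\le k$ by \eqref{eq:kl}. By Hoeffding's inequality, the probability is at most
$e^{-\eps^2k/15}$.
\item Some $u\ne U_o$ with $E_u\le\theta w_o^q(u)$ has the same tag as $U_o$. The expected number of strings that
satisfy the inequality is at most $\theta$, and the tags are independent of this set and of $U_o$. So the
probability is at most $\theta e^{-(1+3\eps)k}=2ke^{-\eps k}$.
\end{enumerate}
Indeed, if the first three events do not occur, then $E_{U_o}\le kw_o^p(U_o)\le\theta w_o^q(U_o)$. For large $C$
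the four probabilities sum to at most $5\gamma$. Different trees are independent. By $(*)$, except with
probability $e^{-L}$, fewer than $2a$ first guesses are wrong, heavy roots included.

\medskip\noindent\emph{Correctness.}
Except with probability $4(N+J)M/|\F|\le e^{-L}$, there is no node $v$ at which the list of B contains a string
$u\ne U_v$ with the label of $U_v$. Suppose that none of the exceptional events occurs. Then B recovers the true
labels at depth $0$. If it has the true labels at depth $h$, then every string it determines is correct, and every
undetermined node at that depth is lost. So fewer than $4a$ labels at depth $h+1$ are wrong before correction, and
B recovers them all. By induction B determines all the leaves. The error probability is at most
$(n+4)e^{-L}\le(n+4)(\delta/2N)^4\le\delta$.

\medskip\noindent\emph{Length and time.}
The tags have total length at most $J((1+3\eps)k+1)\le(1+4\eps)kJ$. The parity symbols have total length at most
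$$8(L+1+40\gamma J)(n+1)\ln|\F|.$$
By \eqref{eq:par}, $(n+1)\ln|\F|\le C^3L^{O(1)}$, with an exponent that does not depend on $C$. Since
$\gamma\le L^{-C/15}$, for large $C$ the parity symbols have length at most $J+L^{O(1)}$. Now $J\le\eps kJ$ and
$kJ\le\Delta+k(L+2)$, which gives the stated length. The number of operations is $N(ML)^{O(1)}$. This is at most
$N\Phi$, because $\ln M=O(k^{5/2}\sqrt{\ln N})$.
\end{proof}

\subsection{General product distributions}\label{sect:general}
Here we prove Theorem~\ref{thm:main}(a). It suffices to obtain the factor $1+O(\eps)$ and then rescale $\eps$.

Consider the following channel with input alphabet $\cU$. Write the input as $b=\lceil\log_2|\cU|\rceil$ bits.
Repeat each bit $S_0$ times, where $S_0$ is the least odd integer that is at least $\eps^{-2}\ln(2Nb/\delta)$.
Flip each of the resulting $S=bS_0$ bits independently with probability $\frac12-\eps$.

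Let $\tilde P_j$ and $\tilde Q_j$ be the output distributions for the inputs $P_j$ and $Q_j$. Under both, the
conditional probability of each bit given the earlier bits lies in $[\frac12-\eps,\frac12+\eps]$. Bayes' rule
computes these probabilities with $O(|\cU|)$ operations per bit. For $B_j\sim\tilde P_j$, let $d_{j,i}$ be the
divergence between the two conditional distributions of bit $i$, given the first $i-1$ bits of $B_j$. By the chain
rule and data processing,
\begin{equation}\label{eq:chain}
\sum_{i=1}^S\E[d_{j,i}\mid P_j,Q_j]=D(\tilde P_j\|\tilde Q_j)\le D(P_j\|Q_j).
\end{equation}

The terminals generate the strings $B_j$ one bit at a time. They do not know how the divergence is divided among
the $S$ bits, so they stagger the strings. Put $T=\lceil S/\eps\rceil$, and let the shared delays $\tau_j$ be
independent and uniform on $\{0,\dots,T-1\}$. In stage $h=1,\dots,T+S$, the terminals generate bit $h-\tau_j$ of
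$B_j$ for every $j$ with $1\le h-\tau_j\le S$. They do this by Proposition~\ref{prop:stage} with fresh randomness.
They take their conditional probabilities as $p_j$ and $q_j$, and put $p_j=q_j=1/2$ for all other $j$. The error
parameter and the divergence bound of each stage are
$$\delta_0=\frac{\delta}{4N(T+S)},\qquad
\Delta_0=(1+\eps)\Big(\frac\Delta T+\frac3{\eps^2}\ln\frac1{\delta_0}\Big).$$
At the end, A draws $U_A(j)$ from the posterior distribution of the channel input given $B_j$, under the prior
$P_j$. Terminal B decodes its copy of $B_j$ by majority vote. Terminal A needs no feedback, so the messages of all
the stages are sent as one.

Each stage gives A an exact sample. Therefore, given the inputs and the delays, its strings $B_j$ are independent
with laws $\tilde P_j$, and $U_A$ has law $P$.

As long as B has made no error, the divergence in stage $h$ is $\sum_jd_{j,h-\tau_j}$, where $d_{j,i}=0$ for
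$i\notin\{1,\dots,S\}$. The terms of this sum are independent and lie in $[0,1]$. Since $\tau_j$ is independent of
$(P_j,Q_j,B_j)$, \eqref{eq:chain} shows that the sum has mean at most $\Delta/T$. By \eqref{eq:chernoff} it
exceeds $\Delta_0$ with probability at most $\delta_0$. Hence the first error occurs in stage $h$ with probability
at most $2\delta_0$, and B recovers all the $B_j$ except with probability $\delta/(2N)$. Majority vote recovers
$U_A$ from them except with probability $Nb\,e^{-2\eps^2S_0}\le\delta/2$.

The number of stages is $L^{O(1)}$, and so is the value of the parameter $L$ for one stage. The total length is at
most
$$(T+S)\big((1+5\eps)\Delta_0+L^{O(1)}\big)\le(1+\eps)^2(1+5\eps)\Delta+L^{O(1)}.$$
The time bound follows after increasing $c$. \qed

\subsection{Unknown divergence}\label{sect:unknown}
To prove Theorem~\ref{thm:main}(b), use the same strings $B_j$ with all delays equal to zero. Before each of the
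$S$ stages, the terminals estimate its divergence $d=\sum_jD(p_j\|q_j)$ as follows.

Let $\Sigma$ be a fresh shared matrix of independent random signs, with $N$ columns and
$\ell=O(\eps^{-2}\ln(1/\delta_0))$ rows. By the Johnson--Lindenstrauss lemma for sign matrices \cite{Ach}, the
number $\ell^{-1/2}\|\Sigma(p-q)\|_2$ lies between $(1-\eps)\|p-q\|_2$ and $(1+\eps)\|p-q\|_2$, except with
probability $\delta_0$. Terminal A sends $\Sigma p$ rounded to integers, at a cost of $\ell\ln(2N+1)$. Terminal B
thus obtains a number $y$ with $|y-\|p-q\|_2|\le\eps\|p-q\|_2+\frac12$, and replies with
$$\Delta_0=\min\Big\{N,\Big\lceil\frac{2(y+1/2)^2}{(1-4\eps^2)(1-\eps)^2}\Big\rceil\Big\}.$$
By \eqref{eq:kl}, $d\le\Delta_0\le(1+O(\eps))d+O(1/\eps)$. The stage is then run with this bound.

The sample of A is exact for every value of $\Delta_0$, so again $U_A$ has law $P$. Except with probability
$\delta/(2N)$, all the estimates and all the stages succeed. In that case the total length is at most
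$(1+O(\eps))\sum_{j,i}d_{j,i}+L^{O(1)}$. In every case it is at most $NL^{O(1)}$. Taking expectations and using
\eqref{eq:chain} gives the stated length after rescaling $\eps$. The error and the time are bounded as before, and
there are $3S$ messages. \qed

\medskip\noindent\emph{Remark.}
The large shared table can be avoided if an additional error $\delta$ in total variation is allowed. Apart from the
partitions, delays, and sign matrices, the table consists of $NL^{O(1)}$ independent random functions. We may take
their values to be uniform on $[0,1)$. Until a decoding error occurs, each function is read only within a set of
at most $K=2M^2(M+1)$ arguments, and this set is determined before the function is used. Replace the function by
$x\mapsto\sum_{i=1}^\ell A_i[h_i(x)]\bmod1$. Here the $A_i$ are independent arrays of $2K$ independent uniform
variables, and the $h_i$ are independent universal hash functions. Except with probability $K2^{-\ell}$, every
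argument in the set has a cell to itself in some array, and then the values are independent and uniform. It
suffices to take $\ell=L^{O(1)}$, so $N\Phi$ shared random numbers are enough.

\subsection{Multiple rounds and computing the functions}\label{sect:rounds}
We now prove Theorem~\ref{thm:two}. In an odd round $i$, the terminals apply Theorem~\ref{thm:main}(a) with fresh
randomness, with error parameter $\delta/t$ and $\Delta=NI_i$, and with the inputs
\begin{align*}
P_j&=P_{U^i|X,U^{1:i-1}}(\,\cdot\,|X(j),U^{1:i-1}(j)),\\
Q_j&=P_{U^i|Y,U^{1:i-1}}(\,\cdot\,|Y(j),U^{1:i-1}(j)).
\end{align*}
Each terminal uses its own copies of the earlier sequences. Conditional distributions on events of probability
zero are defined arbitrarily. In even rounds the roles are exchanged.

Consider the experiment in which, after every round, the output of the receiver is replaced by that of the sender.
The sample of the sender is exact. So, by induction on $i$, the tuples $(X(j),Y(j),U^{1:i}(j))$ in this experiment
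are independent copies of $(X,Y,U^{1:i})$. In particular, the pairs $(P_j,Q_j)$ of each round are independent. For
odd $i$, the Markov condition gives
$$\E D(P_j\|Q_j)=H(U^i|Y,U^{1:i-1})-H(U^i|X,Y,U^{1:i-1})=I_i,$$
and even $i$ is symmetric. Thus in each round the replacement changes something with probability at most
$\delta/t$.

The actual code agrees with the experiment until the first such change. With probability at least $1-\delta$,
therefore, both terminals hold the sequences of the experiment. By \eqref{eq:dec}, each terminal then obtains its
function from these sequences and its own observations, one sample at a time. \qed

\subsection{An example}\label{sect:example}
Consider a single round that carries little information. Let $\alpha=N^{-2/5}$, and let $Y$ be uniform on the
multiples of $\alpha$ in $[1/3,2/3]$. Let $X=Y\pm\alpha$ with an independent fair sign, and let $U\sim\Ber(X)$.
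Then $I(X;U|Y)=\Theta(\alpha^2)$. For fixed $\eps$ and $\delta$, our message has length $O(N^{1/5})$. Comparing
$X(j)$ and $Y(j)$ with a shared uniform threshold would leave about $N\alpha=N^{3/5}$ disagreements to correct.

The polar scheme sends $\Omega(\sqrt N)$ bits. In the notation of \cite{GB}, it sends the bits that are neither in
the low-entropy set $\mathcal L_{U|Y}$ nor in the high-entropy set $\mathcal H_{U|X}$. The bits outside
$\mathcal L_{U|Y}$, together with $Y^{1:N}$, determine $U^{1:N}$ with high probability. By the second-order
converse for source coding with side information (see, e.g., \cite{TK}), their total length is at least
$NH(U|Y)+\Omega(\sqrt N)$. The bits in $\mathcal H_{U|X}$ have total length at most $NH(U|X)+o(1)$. So the message
has length at least $NI(X;U|Y)+\Omega(\sqrt N)$. This argument applies to any round in which $\ln P_{U|Y}(U|Y)$ is
bounded and has variance bounded away from zero.

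\section{Collocated networks}\label{sect:networks}
The encoder of Theorem~\ref{thm:main}(a) does not use $Q$, and this is all that is needed for broadcasting.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
In round $i$, Terminal $s(i)$ runs that encoder with error parameter $\delta/(mt)$ and with
$$\Delta=N\max_{l\ne s(i)}I(X^{s(i)};U^i|X^l,U^{1:i-1}).$$
Its input $P_j$ is the conditional distribution of $U^i$ given $X^{s(i)}(j)$ and $U^{1:i-1}(j)$. Each of the $m$
receivers $l$, including the sink, decodes the same message. Its input $Q^l_j$ is the conditional distribution of
$U^i$ given $X^l(j)$ and $U^{1:i-1}(j)$.

Consider the experiment of Sect.~\ref{sect:rounds}, in which the outputs of all the receivers are replaced by that
of the sender. Again the samples are independent copies of $(X^{0:m},U^{1:i})$, and the Markov condition gives
$\E D(P_j\|Q_j^l)=I(X^{s(i)};U^i|X^l,U^{1:i-1})\le\Delta/N$. A union bound over the $t$ rounds and the $m$
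receivers shows that the code agrees with the experiment with probability at least $1-\delta$. In that case the
sink computes $f$.
\end{proof}

If $X^0$ is constant, then the maximum is attained at the sink and equals $I(X^{s(i)};U^i|U^{1:i-1})$. For
independent sources these are the optimal rates of \cite{MIG}. For correlated sources we claim only achievability.

\section{Conclusion}
For product distributions, the first-order cost of the Braverman--Rao protocol can be approached in almost linear
time, up to a polylogarithmic additive term. As a result, efficient interactive function computation needs a block
length that is only nearly linear in the number of rounds.

The result is asymptotic, and the constants in \eqref{eq:par} are far too large for practice. When the number of
rounds is fixed and each round has a fixed positive rate, polar codes are faster and have smaller error and a
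smaller gap to the optimal rate. We do not know whether our loss $\eps D$ can be reduced to $\sqrt D\polylog N$ in
polynomial time, or whether the time can be reduced to $N\polylog N$.

\appendix
\section{Proof of Lemma \ref{l:thin}}\label{app:thin}
Almost surely there are no ties in the race at $s_0$. For $s$ near $s_0$, the same points then take the first
$M+1$ places, and all the $x_i$ are positive and differentiable. This proves the first claim.

For $x>0$ put $\kappa(x)=e^{-x}g(x)$ and $\beta(x)=\kappa'(x)/\kappa(x)$, so that $g'/g=1+\beta$. Write
$\beta_i=\beta(x_i)$, $\sigma_i=\sigma(V_i)$, and $\sigma_*=\sigma(V_{M+1})$. Choose an index $\iota$ with
probabilities $\rho_i$, and let $U=V_\iota$. The $V_i$ are i.i.d.\ with law $\nu^{s_0}$ and independent of
$(x_1,\dots,x_M,\iota)$. Also $\E\sigma_i=\sum_u\partial_s\nu^s(u)=0$. In expressions symmetric in
$x_1,\dots,x_M$, we may treat these as independent standard exponential variables.

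Since $\partial_s\ln\Gamma_i=-\sigma_i$, we have $\partial_sx_i=\sigma_i-\sigma_*$. Hence
$$\partial_s\ln\rho_i=(1+\beta_i)(\sigma_i-\sigma_*)-\sum_l\rho_l(1+\beta_l)(\sigma_l-\sigma_*).$$
Put $\tilde\zeta=\partial_s\ln\rho_\iota-\sigma_\iota$. Then
\begin{equation}\label{eq:zeta}
\tilde\zeta=\beta_\iota(\sigma_\iota-\sigma_*)-\sum_l\rho_l\beta_l(\sigma_l-\sigma_*)-\sum_l\rho_l\sigma_l.
\end{equation}
By the definition of $\Th$, the variable $\zeta$ is the conditional expectation of $\tilde\zeta$ given $U$ and the
Poisson processes. It therefore suffices to prove both assertions for $\tilde\zeta$.

\medskip\noindent\emph{The window.}
Write $\kappa=\kappa_1+\kappa_2$, where $\kappa_1(x)=\phi(x/W)^r$ and $\kappa_2(x)=W^{-r}e^{-x}(1-e^{-x})^r$. Then
$$\frac{|\kappa_1'|^r}{\kappa_1^{r-1}}\le\Big(\frac{4r}W\Big)^r\text{ on }(0,W),\qquad
\frac{|\kappa_2'|^r}{\kappa_2^{r-1}}\le\Big(\frac rW\Big)^re^{-x}\text{ on }(0,\infty).$$
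The function $(y,z)\mapsto|y|^r/z^{r-1}$ is convex and homogeneous of degree one, and hence subadditive. Also
$\phi\ge3/4$ on $[1/4,3/4]$, and $r\le W$. With $\mu=\int_0^\infty\kappa=\E g(x_1)$, we obtain
\begin{equation}\label{eq:window}
\int_0^\infty\kappa|\beta|^r\le2W\Big(\frac{4r}W\Big)^r,\qquad
e^{-W}\le\frac W2\Big(\frac34\Big)^r\le\mu\le W+1.
\end{equation}

\medskip\noindent\emph{The normalization.}
Let $Z=g(x_2)+\dots+g(x_M)$. We have $0\le g\le2e^W$ and $\E Z=\mu(M-1)\ge e^{4W}$. By \eqref{eq:chernoff}, the
event $Z<\frac12\E Z$ has probability at most $\lambda=\exp(-e^{3W}/16)$.

The second term of \eqref{eq:g} gives $Z\ge W^{-r}R^r$, where $R=\max_{l\ge2}(1-e^{-x_l})$ is the maximum of $M-1$
independent uniform variables. Since $\E R^{-2r}=(M-1)/(M-1-2r)\le2$, we have $\E Z^{-2}\le2W^{2r}$. By the
Cauchy--Schwarz inequality,
$$\E\frac1Z\le\frac2{\mu(M-1)}+\sqrt{2\lambda}\,W^r\le\frac3{\mu M}.$$
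The last step uses $r\le W$ and $W\ge10^5$. Since $\rho_1\le g(x_1)/Z$ and $Z$ is independent of $x_1$,
\eqref{eq:window} gives
$$\E|\beta_\iota|^r\le M\,\E\frac1Z\int_0^\infty\kappa|\beta|^r\le12\Big(\frac{16r}{3W}\Big)^r.$$
As $r\ge8$, it follows that $\|\beta_\iota\|_r\le10r/W$.

Outside an event of probability $\lambda$ we have $\sum_l\rho_l^2\le\max_l\rho_l\le4e^{-3W}$, and the sum never
exceeds one. Therefore
$$\Big\|\Big(\sum_l\rho_l^2\Big)^{1/2}\Big\|_r\le2e^{-3W/2}+\lambda^{1/r}\le e^{-W}.$$

\medskip\noindent\emph{The norm.}
By independence, the first term of \eqref{eq:zeta} has norm at most $2\|\beta_\iota\|_r\|\sigma(U)\|_r$. The
second sum is the conditional expectation of the first term given the Poisson processes, so it satisfies the same
bound. Apply \eqref{eq:rio} to the third term conditionally on the $x_l$. This bounds its norm by
$\sqrt r\,e^{-W}\|\sigma(U)\|_r$. Altogether,
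$$\|\tilde\zeta\|_r\le(40r/W+\sqrt r\,e^{-W})\|\sigma(U)\|_r\le\eta\|\sigma(U)\|_r.$$

\medskip\noindent\emph{The mean.}
Given $x_1,\dots,x_M$, $\iota$, and $U$, all the $\sigma_l$ with $l\ne\iota$, and $\sigma_*$, have mean zero.
Collecting the coefficient of $\sigma_\iota$ in \eqref{eq:zeta}, we get
$$\E[\tilde\zeta|U]=\sigma(U)\sum_i\E\big[\rho_i\beta_i-\rho_i^2(1+\beta_i)\big]
=\sigma(U)\sum_i\E\Big[\frac{\partial\rho_i}{\partial x_i}-\rho_i\Big].$$
Here we used $\partial\rho_i/\partial x_i=\rho_i(1-\rho_i)(1+\beta_i)$. With the other variables fixed,
$$\int_0^\infty\Big(\frac{\partial\rho_i}{\partial x_i}-\rho_i\Big)e^{-x_i}dx_i
=\big[\rho_ie^{-x_i}\big]_0^\infty=0,$$
because $g(0)=0$. Hence $\E[\tilde\zeta|U]=0$. \qed

\section{Proof of Lemma \ref{l:tree}}\label{app:tree}
By Lemma~\ref{l:exact} we may assume that $v$ is the root $o$. For $s\in[0,1]$ put $p_j^s=(1-s)p_j+sq_j$. Let
$P^s$ be the corresponding product distribution, and let $\nu^s_z$ and $w_z^s$ be the corresponding distributions
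at a node $z$. Define
$$K^s(u)=w_o^s(u)/P^s(u).$$
Write $\Pr_s$ and $\E_s$ for probability and expectation when $U$ is drawn from $w_o^s$. We have to bound
$\Pr_0(K^1(U)<\frac12K^0(U))$.

\medskip\noindent\emph{Regularity.}
We claim that almost surely every $w_z^s$ is Lipschitz in $s\in[0,1]$. This holds at the leaves. Suppose it holds
at the children of $z$. Then the finitely many functions
$$y_{u,l}(s)=\nu_z^s(u)/\xi_{u,l},\qquad u\in\{0,1\}^z,\ l\le M+1,$$
are Lipschitz. So is their $(M+1)$st largest value $y_*(s)$, which is positive on $[0,1]$. The unnormalized
weights are $g(\ln(y_{u,l}/y_*))$. They are Lipschitz, because $g(\ln y)$, extended by zero at $y=0$, is Lipschitz
on $[0,\infty)$.

It remains to check that the sum of these weights never vanishes. It vanishes only if the $M+1$ largest $y_{u,l}$
coincide. In that case some three distinct points $\xi_{u_i,l_i}$ form a vector
$$\lambda\big(\nu_z^s(u_1),\nu_z^s(u_2),\nu_z^s(u_3)\big),\qquad\lambda>0,\ s\in[0,1].$$
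The set of such vectors is a locally Lipschitz image of a planar set, so it has measure zero in $\mathbb R^3$. The
three points have a joint density and are independent of the path $\nu^s_z$. So this event has probability zero,
and the claim follows.

\medskip\noindent\emph{The derivative.}
Fix $s\in(0,1)$, and take all norms under $\Pr_s$. By Lemma~\ref{l:thin} and induction, almost surely all the
distributions on the tree are differentiable near $s$, with locally constant supports. For leaves $j$ and internal
nodes $z$, put
$$\sigma_j=\partial_s\ln w_j^s(U_j),\qquad\sigma_z=\partial_s\ln\nu^s_z(U_z),\qquad
\zeta_z=\partial_s\ln\frac{w_z^s(U_z)}{\nu_z^s(U_z)}.$$
Then
\begin{equation}\label{eq:sums}
\sigma_z=\sum_{j\in z}\sigma_j+\sum_{z'\subsetneq z}\zeta_{z'},\qquad
\Psi^s:=\partial_s\ln K^s(U)=\sum_z\zeta_z,
\end{equation}
where the sums of the $\zeta$'s are over internal nodes.

Reveal the variables in the order of Lemma~\ref{l:exact}: first the bits $U_j$, and then the $\omega_z$ from the
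leaves up. The $\sigma_j$ are independent and have mean zero. The conditional law of $\omega_z$ given the past
depends only on $U_z$ and the $\omega_{z'}$ with $z'\subsetneq z$. Apply Lemma~\ref{l:thin} to the subtree rooted
at $z$, conditionally on these $\omega_{z'}$. It shows that $\zeta_z$ has conditional mean zero given the past,
and that $\|\zeta_z\|_r\le\eta\|\sigma_z\|_r$. Thus both expressions in \eqref{eq:sums} are sums of martingale
differences.

We have $|\sigma_j|\le4|p_j-q_j|$, so $\sum_{j\in z}\|\sigma_j\|_r^2\le8d_z$ by \eqref{eq:kl}. Each leaf has at
most $n$ internal ancestors, so the loads of the internal nodes $z'\subseteq z$ sum to at most $nd_z$. We claim
that $\|\sigma_z\|_r^2\le16rd_z$ for all internal $z$. If this holds below $z$, then \eqref{eq:rio} gives
$$\|\sigma_z\|_r^2\le r\,(8d_z+16r\eta^2nd_z)\le16rd_z,$$
because $\eta=1/(250k^{3/2}\sqrt n)$ by \eqref{eq:par}. This proves the claim by induction. One more application
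of \eqref{eq:rio} gives
\begin{equation}\label{eq:psi}
4\|\Psi^s\|_r^2\le64r^2\eta^2nd_o=\frac{4096}{62500}\cdot\frac{d_o}k\le e^{-2}\frac{d_o}{2k}.
\end{equation}

\medskip\noindent\emph{Integration along the path.}
Let $\ell=r/2$. Fix a string $u$ and a realization of the Poisson processes for which the paths are Lipschitz and
$K^1(u)<\frac12K^0(u)$. Put $\Psi^s=\partial_s\ln K^s(u)$ where this derivative exists, and $\Psi^s=0$ elsewhere.

The function $F(s)=K^s(u)^{1/\ell}$ is positive and Lipschitz until it first reaches $2^{-1/\ell}F(0)$. On that
interval $F'=F\Psi^s/\ell$ almost everywhere. Since $\ell(1-2^{-1/\ell})\ge1/2$, we obtain
$F(0)\le2\int_0^1F(s)|\Psi^s|\,ds$. By Jensen's inequality,
$$K^0(u)\le2^\ell\int_0^1K^s(u)|\Psi^s|^\ell\,ds.$$
Multiply by $P^0(u)$, sum over the strings $u$ with $K^1(u)<\frac12K^0(u)$, and average over the Poisson
processes. Fubini's theorem and the Cauchy--Schwarz inequality give
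\begin{align*}
{\Pr}_0\big(K^1(U)<\tfrac12K^0(U)\big)
&\le2^\ell\int_0^1\E_s\Big[\frac{P^0(U)}{P^s(U)}|\Psi^s|^\ell\Big]ds\\
&\le\sup_{0<s<1}\Big\|\frac{P^0(U)}{P^s(U)}\Big\|_2\big(4\|\Psi^s\|_r^2\big)^{r/4}.
\end{align*}
Under $\Pr_s$ the string $U$ has law $P^s$. Since $p_j^s(1-p_j^s)\ge3/16$, \eqref{eq:kl} gives
$$\Big\|\frac{P^0(U)}{P^s(U)}\Big\|_2^2=\prod_j\Big(1+\frac{(p_j-p_j^s)^2}{p_j^s(1-p_j^s)}\Big)\le e^{8d_o/3}.$$
Finally, use \eqref{eq:psi}, $r/4=2k$, and $d_o\le2k$. The probability is at most
$$e^{8k/3}\Big(e^{-2}\frac{d_o}{2k}\Big)^{2k}\le e^{-k}\frac{d_o}{2k},$$
as required. \qed

\end{document}
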